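# Random reweighting in the exact penalty method and the complexity of avoiding infeasible D-stationary points

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact penalty method may stop at an infeasible D-stationary point of a feasible problem, and whether it can do so depends on how the constraints are scaled. We determine the cost of not knowing the right scaling. The constraints are divided into a fixed number $m\ge2$ of groups, whose violations are bounded and whose derivatives are bounded and Lipschitz continuous. We assume that, for some unknown weighting of the groups, the $\ell_1$ violation can be decreased at rate at least $\gamma$ from every infeasible point. We propose an exact penalty SQP method whose weights perform a random walk. It reaches a nearly feasible point after an expected number of evaluations of order $\gamma^{-2}$ for $m=2$, $\gamma^{-2}\log(1/\gamma)$ for $m=3$, and $\gamma^{-(m-1)}$ for $m\ge4$. Except possibly for the logarithm, no randomized algorithm has a better dimension-free order, even with derivatives of all orders. Without the assumption on the weights, and at the cost of one further logarithm, the method either reaches a nearly feasible point or certifies that every weighting has an infeasible, approximately stationary point. With weighted $\ell_\infty$ measures, the corresponding search needs at least order $\gamma^{-2(m-1)}$ evaluations in the worst case.

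## 1. Introduction

We study the nonlinear program
$$\min\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\ge0,\quad x\in X. \tag{1.1}$$
The functions $f,h,g$ are continuously differentiable. The nonempty closed convex set $X\subseteq\mathbb R^n$ collects simple constraints that all iterates satisfy.

Liu and Dai [16] introduced D-stationary points to describe the limits of exact penalty methods, whether feasible or not. Such a point is, in particular, stationary for the $\ell_1$ measure of constraint violation. Their motivating example goes back to Wächter and Biegler [19]:
$$\min\ x\quad\text{s.t.}\quad x^2-1\ge0,\quad x-2\ge0. \tag{1.2}$$
The solution is $x=2$, but their method moves from $x_0=-4$ to the infeasible D-stationary point $x=-1$. They report that changing the initial penalty parameter does not help, and they close by asking for algorithms that reach a good D-stationary point.

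The false verdict in (1.2) is an effect of scaling. If the second constraint is multiplied by $3$, no infeasible stationary point remains. A solver is not told such factors. Can it succeed whenever *some* scaling would make it succeed, and at what cost?

Infeasible stationary points were studied by Burke and Han [3]. Fast local convergence to them was obtained by Byrd, Curtis and Nocedal [4] and by Burke, Curtis and Wang [2]. Dai and Zhang [9] proposed minimizing the objective among the points of least violation. These works fix the measure of violation in advance. Results that guarantee feasible limits, such as those of Bolte and Pauwels [1], assume that a prescribed measure has no infeasible stationary point. Such assumptions can fail on natural feasible systems, as Wang, Díaz and Jiang [20] showed for the $\ell_1$ measure in phase retrieval.

For one fixed measure, a $\gamma$-stationary point is found in $O(\gamma^{-2})$ evaluations [6, 10], and this order is optimal for smooth minimization [5]. Changing constraint weights to leave a local minimizer is an old heuristic; see Morris [17]. So is solving a sequence of weighted problems from warm starts; see Paquete and Stützle [18]. We know of no earlier optimal complexity bound for unknown weights.

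Divide the constraints into $m$ groups, each of any size. In trajectory optimization, for instance, the groups could be the dynamics, the path constraints and the terminal conditions. Call a weighting of the groups *$\gamma$-reliable* if its $\ell_1$ violation can be decreased at rate at least $\gamma$ from every infeasible point.

A grid of about $\gamma^{-(m-1)}$ weightings contains an adequate approximation to any such weighting. Solving one problem per grid point costs $O(\gamma^{-(m+1)})$ evaluations. With warm starts along a fixed tour, each change of weights can raise the merit function by order $\gamma$, and the resulting estimate is $O(\gamma^{-m})$.

Our main observation is that an *unbiased random* change of weights does not raise the merit function in expectation, because that function is linear in the weights. Only the boundary of the simplex of weights introduces a bias. Its average cost is $O(\gamma^2)$ per change, which is comparable to the gain of one SQP step. A bounded number of SQP steps per change of weights therefore suffices on average, without any convexity or continuity of solution paths.

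Under the boundedness and smoothness conditions of Assumption 2.1, for fixed $m$ and fixed problem constants, we obtain the following bounds on the number of evaluations needed to reach a nearly feasible point.

| Unknown $\gamma$-reliable measure | Upper bound | Lower bound |
|---|---|---|
| weighted $\ell_1$, $m=2$ | $\gamma^{-2}$ | $\gamma^{-2}$ |
| weighted $\ell_1$, $m=3$ | $\gamma^{-2}\log(1/\gamma)$ | $\gamma^{-2}$ |
| weighted $\ell_1$, $m\ge4$ | $\gamma^{-(m-1)}$ | $\gamma^{-(m-1)}$ |
| weighted $\ell_\infty$, or any monotone Lipschitz measure | $\gamma^{-2m}$ | $\gamma^{-2(m-1)}$ |

The upper bounds do not depend on $n$, and the first three hold in expectation. The lower bounds apply to all randomized algorithms that evaluate the constraints at points of $X$, in a dimension that grows as $\gamma\to0$. For $m\ge4$ and small $\gamma$, the $\ell_1$ bounds also match in their dependence on the constants of Assumption 2.1. When a reliable weighting exists and $f$ is bounded and smooth, the computed point can be passed to an ordinary penalty iteration, all of whose cluster points are KKT points.

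Section 2 defines reliable weights and gives examples. Section 3 contains the basic estimates, and Section 4 states the algorithm. Section 5 proves convergence and the upper bounds, and Section 6 proves the lower bounds. Other measures are treated in Section 7, and Section 8 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for a coordinate vector, $N_X$ for the normal cone of $X$, and $\mathcal F$ for the feasible set of (1.1). The letters $C$ and $c$ without subscripts denote positive constants that depend only on $m$ and may change between occurrences.

## 2. Reliable weights and some illustrative examples

Let $(h^j,g^j)$, $j=1,\dots,m$, be the groups of constraints, where $m\ge2$. The violation of group $j$ and its linearized version are
$$v_j(x)=\|h^j(x)\|_1+\|\max\{0,-g^j(x)\}\|_1,$$
$$l_j(x;d)=\|h^j(x)+\nabla h^j(x)^Td\|_1+\|\max\{0,-g^j(x)-\nabla g^j(x)^Td\}\|_1 .$$
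The following assumption is in force throughout.

**Assumption 2.1.** There are known constants $G,L,\Delta>0$ with $G^2\le L\Delta$ such that, for all $j$ and all $x,y\in X$:

1. $v_j(x)\le\Delta$;
2. $l_j(x;\cdot)$ is $G$-Lipschitz;
3. $|v_j(y)-l_j(x;y-x)|\le\frac L2\|y-x\|^2$.

Such constants exist when $X$ is compact and the constraints are twice continuously differentiable. The inequality $G^2\le L\Delta$ can be arranged by enlarging $L$.

Let $\Sigma=\{w\in\mathbb R^m_+:\sum_jw_j=1\}$. For $w\in\Sigma$, put $c_w=\sum_jw_jv_j$ and $l_w=\sum_jw_jl_j$. Let $\partial v_j(x)$ be the subdifferential of the convex function $l_j(x;\cdot)$ at $0$, and define
$$\partial c_w(x)=\sum_jw_j\partial v_j(x),\qquad \chi_w(x)=\operatorname{dist}\big(0,\partial c_w(x)+N_X(x)\big).$$
By convex duality, $\chi_w(x)$ is the largest rate at which $c_w$ can be decreased from $x$ within $X$. It is zero exactly at stationary points. Assumption 2.1 gives
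$$|\chi_w(x)-\chi_{w'}(x)|\le G\|w-w'\|_1 \tag{2.1}$$
and, for $x,y\in X$ and $s\in\partial c_w(x)+N_X(x)$,
$$c_w(y)\ge c_w(x)+s^T(y-x)-\tfrac L2\|y-x\|^2. \tag{2.2}$$

**Definition 2.2.** Let $0<\gamma\le G$. A weight $w\in\Sigma$ is *$\gamma$-reliable* if $\chi_w(x)\ge\gamma$ for every $x\in X\setminus\mathcal F$.

If a positive weight $w$ is reliable, then multiplying group $j$ by $w_j$ removes all infeasible stationary points of the $\ell_1$ violation, and hence all infeasible D-stationary points. Whether some weight is reliable for some $\gamma>0$ does not depend on how the groups were originally scaled.

**Example 2.3.** Take (1.2) on $X=[-5,5]$, with one constraint per group. For $x<2$, the right derivative of $c_w$ is at most $2w_1-w_2$. Thus $w$ is $(w_2-2w_1)$-reliable when $w_2>2w_1$. For all other weights, $\partial c_w(-1)=[-w_2,\,2w_1-w_2]$ contains zero.

In this example it is enough to give one constraint priority. That is not always so.

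**Example 2.4.** On $X=[-2\pi,0]$, consider
$$g^1(x)=x+\tfrac32(1-\cos x)\ge0,\qquad g^2(x)=x-\tfrac32(1-\cos x)\ge0 .$$
The second constraint is violated for all $x<0$, and $\mathcal F=\{0\}$. Where both constraints are violated,
$$c_w'(x)=-1-\tfrac32(w_1-w_2)\sin x .$$
The first constraint can hold only in $[-3,0]$, where $(g^2)'\ge1$. Hence $(\frac12,\frac12)$ is $\frac12$-reliable.

Both constraints are violated on $[-2\pi,-3\pi/2]\cup[-\pi/2,0)$, and $\sin x$ takes all values in $[-1,1]$ on this set. Every weight with $|w_1-w_2|\ge\frac23$ therefore has an infeasible stationary point. Strongly favoring either constraint fails.

## 3. The weighted penalty function and the random walk of the weights

For $x\in X$ and $w\in\Sigma$, we use Fletcher's S$\ell_1$QP subproblem [12] in the form
$$\min_d\ l_w(x;d)+\tfrac L2\|d\|^2\quad\text{s.t.}\quad x+d\in X. \tag{3.1}$$
When $X$ is polyhedral, this is a convex QP after slack variables are introduced. The first two lemmas use standard arguments for composite functions; compare [10].

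**Lemma 3.1.** Let $d$ solve (3.1), and put $\Gamma=c_w(x)-c_w(x+d)$. Then $\Gamma\ge0$, and there is $y\in X$ with
$$\|y-x\|^2\le2\Gamma/L,\qquad \chi_w(y)\le\sqrt{8L\Gamma},\qquad c_w(y)\ge c_w(x)-3\Gamma .$$

*Proof.* Let $y$ minimize $c_w(\cdot)+L\|\cdot-x\|^2$ on $X$, with minimum value $\mu$. By Assumption 2.1(3) and the optimality of $d$,
$$c_w(x+d)\le l_w(x;y-x)+\tfrac L2\|y-x\|^2\le\mu .$$
Optimality of $y$ gives $2L(x-y)\in\partial c_w(y)+N_X(y)$. By (2.2), $c_w(x)\ge\mu+\frac L2\|y-x\|^2$. Hence $\frac L2\|y-x\|^2\le\Gamma$ and $\chi_w(y)\le2L\|y-x\|\le\sqrt{8L\Gamma}$. Finally, $c_w(y)=\mu-L\|y-x\|^2\ge c_w(x)-3\Gamma$. ∎

**Lemma 3.2.**

1. If $w$ is $\gamma$-reliable, then $\mathcal F\ne\emptyset$ and $c_w\ge\gamma\operatorname{dist}(\cdot,\mathcal F)$ on $X$.
2. Let $w\in\Sigma$, $\sigma>0$ and $x\in X\setminus\mathcal F$. If $\sigma\operatorname{dist}(x,\mathcal F)\le c_w(x)\le\sigma^2/L$, then $\chi_w(x)\ge\sigma/2$.

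*Proof.* (1) Let $0<\gamma'<\gamma$. Ekeland's principle [11] gives $y\in X$ with $c_w(y)+\gamma'\|y-x\|\le c_w(x)$ that minimizes $c_w(\cdot)+\gamma'\|\cdot-y\|$ on $X$. Then $\chi_w(y)\le\gamma'$, so $y\in\mathcal F$. Now let $\gamma'\uparrow\gamma$.

(2) Let $y$ be a nearest feasible point, and put $t=\|y-x\|\le\sigma/L$. By (2.2), each $s\in\partial c_w(x)+N_X(x)$ satisfies $\|s\|\ge c_w(x)/t-Lt/2\ge\sigma/2$. ∎

Suppose that $X$ is compact, $w>0$, and the constraints satisfy a linear error bound near $\mathcal F$. Part (2) bounds $\chi_w$ away from zero at infeasible points near $\mathcal F$, and $\chi_w$ is lower semicontinuous. In this case, $w$ is reliable for some $\gamma>0$ exactly when $c_w$ has no infeasible stationary point.

We now define the walk. For an integer $N\ge2$, let
$$\mathcal B=\Big\{b\in\mathbb Z^m_+:\sum_jb_j=N\Big\},\qquad w(b)=\frac{(b_1+1,\dots,b_m+1)}{N+m}\in\Sigma .$$
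Every point of $N\Sigma$ can be rounded to $\mathcal B$ with an error less than one in each coordinate, by rounding down its partial sums. Consequently,
$$\text{for each }w\in\Sigma\text{ there is }b\in\mathcal B\text{ with }\|w(b)-w\|_1\le3m/N. \tag{3.2}$$

A *move* from $b$ draws an ordered pair $(i,j)$ of distinct indices uniformly, independently of the past. It produces $b^+=b-e_i+e_j$ if $b_i>0$, and $b^+=b$ otherwise.

Define the potential
$$\Phi(x,b)=c_{w(b)}(x)+\frac{m\Delta}{2N^2}\|b\|^2,\qquad\text{so that}\qquad 0\le\Phi\le m\Delta .$$
A single move may increase $\Phi$ by order $1/N$. The next lemma, which is the key estimate, shows that the expected increase is only of order $1/N^2$.

**Lemma 3.3.** For all $x\in X$ and $b\in\mathcal B$,
$$\mathbb E\,\Phi(x,b^+)\le\Phi(x,b)+\frac{m\Delta}{N^2}.$$

*Proof.* Let $k$ be the number of zero coordinates of $b$. A transfer from $i$ to $j$ changes $c_{w(b)}(x)$ by $(v_j(x)-v_i(x))/(N+m)$. When $b_i,b_j>0$, the pairs $(i,j)$ and $(j,i)$ cancel. Only $k(m-k)$ pairs remain, so
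$$\mathbb E\,c_{w(b^+)}(x)-c_{w(b)}(x)\le\frac{km\Delta}{Nm(m-1)} .$$
The same transfer changes $\|b\|^2$ by $2(b_j-b_i)+2$. Since
$$\sum_{i:\,b_i>0}\ \sum_{j\ne i}(b_j-b_i)=\sum_{i:\,b_i>0}(N-mb_i)=-kN,$$
we have
$$\mathbb E\|b^+\|^2-\|b\|^2\le-\frac{2kN}{m(m-1)}+2 .$$
Multiply this inequality by $m\Delta/(2N^2)$ and add it to the first. The terms containing $k$ cancel. ∎

For $t\ge1$, put
$$\Lambda_2(t)=1,\qquad\Lambda_3(t)=1+\log t,\qquad\Lambda_m(t)=t^{m-3}\quad(m\ge4).$$

**Lemma 3.4.** From any starting point, the expected number of moves needed to reach a given point of $\mathcal B$ is at most $CN^2\Lambda_m(N)$. The expected number needed to visit all of $\mathcal B$ is at most $CN^2\Lambda_m(N)\log N$.

*Proof.* Give unit resistance to each edge $\{b,\,b-e_i+e_j\}$ of $\mathcal B$. We use three classical facts [7, 15].

- The expected commute time between two points is $m(m-1)|\mathcal B|$ times their effective resistance.
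- The effective resistance is at most the energy, that is, the sum of squared edge values, of any unit flow between the two points.
- The expected cover time is at most $1+\log|\mathcal B|$ times the largest expected hitting time.

We construct flows by the method of random paths. For $b,b'\in\mathcal B$, round the points $b+(t/N)(b'-b)$, $t=0,\dots,N$, to $\mathcal B$. Join consecutive rounded points by transfers that change every coordinate monotonically, and erase loops. The resulting path stays within $\ell_\infty$-distance $2$ of the segment $[b,b']$. Let $I_b$ be the average of the unit flows along these paths, with $b'$ uniform on $\mathcal B$.

Suppose the path visits a point $a$ with $k=\|a-b\|_\infty\ge3$. Then $a=b+\lambda(b'-b)+e$ with $\|e\|_\infty\le2$ and $\lambda\ge(k-2)/N$. Thus $b'$ is within $\ell_\infty$-distance $2N/(k-2)$ of the line through $a$ and $b$. At most $CN(N/k)^{m-2}$ points of $\mathcal B$ have this property, whereas $cN^{m-1}\le|\mathcal B|\le CN^{m-1}$.

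It follows that $|I_b|\le C(k+1)^{2-m}$ on the edges at $a$. This bound is trivial for $k\le2$. There are at most $C(k+1)^{m-2}$ points at distance $k$ from $b$, so the energy of $I_b$ is at most $C\sum_{k=1}^{N+1}k^{2-m}$.

For any $\hat b\in\mathcal B$, the difference $I_b-I_{\hat b}$ is a unit flow from $b$ to $\hat b$. Every expected hitting time is therefore at most
$$CN^{m-1}\sum_{k=1}^{N+1}k^{2-m}\le CN^2\Lambda_m(N).$$
The third fact gives the bound on the cover time. ∎

## 4. An exact penalty SQP algorithm with random reweighting

The inner iterations reduce the violation for fixed weights. When they stall, the outer iteration moves the weights and keeps the current point.

> **Algorithm 4.1.**
>
> **Given** $x\in X$ and $\gamma\in(0,G]$, set
> $$\theta=\frac{\gamma^2}{32L},\qquad\delta=\frac{\theta}{m^2},\qquad N=\Big\lceil\frac{6mG}{\gamma}\Big\rceil .$$
> Choose $b\in\mathcal B$. Initially no point of $\mathcal B$ is marked.
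>
> **Step 1 (inner iterations).** Put $w=w(b)$.
>
> **1.1.** If $\max_jv_j(x)\le\delta$, stop with *success*.
>
> **1.2.** Solve (3.1) for $d$, and evaluate the constraints and their gradients at $x+d$.
>
> **1.3.** If $c_w(x)-c_w(x+d)\ge\min\{\theta,\,c_w(x)/4\}$, replace $x$ by $x+d$ and go to 1.1. Otherwise mark $b$ and record $x^b=x$.
>
> **Step 2 (update of the weights).** If all of $\mathcal B$ is marked, stop with the *certificate* $\{x^b\}$. Otherwise make moves until $b$ is unmarked, and go to Step 1.

Moves require no evaluations. Apart from the initial evaluation, the number of evaluations equals the number of subproblems solved.

## 5. Global convergence and complexity

### 5.1. The inner iterations

Call a subproblem *long* if its step decreases $c_w$ by at least $\theta$.

**Lemma 5.1.**

1. If $b$ is marked, there is $y^b\in X\setminus\mathcal F$ with $\|y^b-x^b\|\le\gamma/(4L)$ such that $\chi_w(y^b)<\gamma$ for every $w\in\Sigma$ with $\|w-w(b)\|_1\le3m/N$.
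2. Each execution of Step 1 is finite. In the whole run, at most $CN^{m-1}$ subproblems are not long.

*Proof.* (1) Apply Lemma 3.1 at $x^b$, where $\Gamma<\min\{\theta,c_{w(b)}(x^b)/4\}$. The resulting point $y^b$ satisfies the distance bound and $\chi_{w(b)}(y^b)<\gamma/2$. It is infeasible because $c_{w(b)}(y^b)>c_{w(b)}(x^b)/4>0$. Since $3mG/N\le\gamma/2$, the claim follows from (2.1).

(2) Step 1 is executed at most once for each $b$, and it contains at most $\Delta/\theta$ long subproblems. An accepted step that is not long starts from a value $c_w(x)<4\theta$ and multiplies it by at most $3/4$. As long as the test in 1.1 fails, $c_w(x)>\delta\min_jw_j$. Including the final rejected step, the number of subproblems at $b$ that are not long is therefore at most
$$2+\log_{4/3}\frac{4m^2}{\min_jw_j}\le C+C\sum_{j=1}^m\log\frac{N+m}{b_j+1}.$$
Each value of $b_j$ occurs for at most $(N+1)^{m-2}$ points of $\mathcal B$. Also, $\sum_{t=1}^{N+1}\log((N+m)/t)\le N+m$. Summing over $b$ proves the bound. ∎

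### 5.2. The whole algorithm

Define
$$Q_m(\gamma)=\frac{L\Delta}{\gamma^2}\,\Lambda_m\Big(\frac G\gamma\Big).$$
The first factor is the usual bound for a single known weight. The second is the price of not knowing it.

**Theorem 5.2.** Under Assumption 2.1, Algorithm 4.1 terminates with probability one, and the following statements hold.

1. If it stops with a certificate, then for every $w\in\Sigma$ there is an infeasible $y\in X$, within distance $\gamma/(4L)$ of a recorded point, such that $\chi_w(y)<\gamma$.
2. If some weight is $\gamma$-reliable, it stops with success, and the expected number of evaluations is at most $CQ_m(\gamma)$.
3. In all cases, the expected number of evaluations is at most $CQ_m(\gamma)\big(1+\log(G/\gamma)\big)$.

*Proof.* Generate the whole random walk in advance, and let $\tau$ be the number of moves that the algorithm uses. Step 1 is finite, and $\tau$ is at most the cover time. Hence the algorithm terminates almost surely, and $\mathbb E\tau<\infty$. Statement (1) follows from (3.2) and Lemma 5.1(1).

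Let $n_{\rm long}$ be the number of long subproblems, and let $\xi_t$ be the change of $\Phi$ caused by move $t$. Accepted steps do not increase $\Phi$, and each long step decreases it by at least $\theta$. Since $0\le\Phi\le m\Delta$,
$$\theta\,n_{\rm long}\le m\Delta+\sum_{t=1}^{\tau}\xi_t .$$
The event $\{\tau\ge t\}$ and the current point $x$ are determined before move $t$ is drawn. The $\xi_t$ are bounded, so Lemma 3.3 yields
$$\mathbb E\,n_{\rm long}\le\frac{32mL\Delta}{\gamma^2}\Big(1+\frac{\mathbb E\tau}{N^2}\Big). \tag{5.1}$$
By Lemma 5.1(2), there are at most $CN^{m-1}$ other subproblems. This is at most $CQ_m(\gamma)$, because $G^2\le L\Delta$. The cover time bound of Lemma 3.4 now gives (3).

Suppose that $w^*$ is $\gamma$-reliable, and choose $\hat b$ for $w^*$ as in (3.2). By Lemma 5.1(1), $\hat b$ cannot be marked. The algorithm therefore stops with success no later than its first visit to $\hat b$. Thus $\mathbb E\tau\le CN^2\Lambda_m(N)$, and (5.1) gives (2). ∎

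We next bring in the objective. Write $\bar w=(1/m,\dots,1/m)$.

**Corollary 5.3.** Suppose that some weight is $\gamma$-reliable, that $f$ and $\nabla f$ are bounded on $X$, and that $\nabla f$ is $L_f$-Lipschitz there. Fix $\rho>0$ with
$$\rho\,(\sup_Xf-\inf_Xf)\le\frac{\gamma^2}{2m^2L},\qquad\rho\sup_X\|\nabla f\|<\frac{\gamma}{2m},\qquad\rho L_f\le L .$$
Starting from the output of Algorithm 4.1, let $x_{k+1}=x_k+d_k$, where $d_k$ minimizes
$$\rho\nabla f(x_k)^Td+l_{\bar w}(x_k;d)+L\|d\|^2\quad\text{s.t.}\quad x_k+d\in X .$$
Then every cluster point of $\{x_k\}$ is a KKT point of (1.1).

*Proof.* The proof of Lemma 3.1 applies to $P=\rho f+c_{\bar w}$, with $2L$ in place of $L$. Thus $P(x_k)$ is nonincreasing, and its decrements tend to zero. The same lemma and the closedness of the graph of $\partial c_{\bar w}+N_X$ show that each cluster point $x^*$ satisfies
$$0\in\rho\nabla f(x^*)+\partial c_{\bar w}(x^*)+N_X(x^*). \tag{5.2}$$
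In particular, $\chi_{\bar w}(x^*)<\gamma/(2m)$. Monotonicity of $P(x_k)$ also gives
$$c_{\bar w}(x^*)\le\delta+\frac{\gamma^2}{2m^2L}\le\frac{\gamma^2}{m^2L}.$$
Since $mc_{\bar w}\ge c_w$ for all $w\in\Sigma$, Lemma 3.2(1) implies $c_{\bar w}\ge(\gamma/m)\operatorname{dist}(\cdot,\mathcal F)$. Lemma 3.2(2), with $\sigma=\gamma/m$, then forces $x^*\in\mathcal F$. At a feasible point, (5.2) divided by $\rho$ gives the KKT conditions. ∎

The certificate is also of use in multiobjective optimization.

**Corollary 5.4.** Let $f_1,\dots,f_m:\mathbb R^n\to[\Delta/2,\Delta]$ have $L$-Lipschitz gradients bounded by $G$, where $\gamma^2\le G^2\le L\Delta$. Within the expected number of evaluations in Theorem 5.2(3), one can compute a finite set that contains, for every $w\in\Sigma$, a point $x$ with $\|\sum_jw_j\nabla f_j(x)\|\le5\gamma/4$.

*Proof.* Apply Algorithm 4.1 to the constraints $-f_j\ge0$. Success is impossible because $\delta<\Delta/2$. Use Theorem 5.2(1) and the Lipschitz continuity of the gradients. ∎

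For three such nonconvex objectives, all weighted sums can thus be treated together in $O(\gamma^{-2}\log^2(1/\gamma))$ expected evaluations. This is nearly the worst-case cost of treating one.

**Remark 5.5.** The bound in Theorem 5.2(3) can be attained deterministically. Let $V$ be the expected number of further random moves needed to visit all points not yet visited. By Lemma 3.3, a random move decreases $\Phi+2m\Delta V/N^2$ by at least $m\Delta/N^2$ in expectation. Always choose the pair $(i,j)$ that minimizes the new value of this quantity. The run is then finite, and $\theta n_{\rm long}\le m\Delta(1+2V_0/N^2)$, where $V_0$ is the expected cover time. Computing $V$ is expensive, but it needs no evaluations of the constraints.

## 6. Lower bounds

A *local algorithm* knows $X,m,G,L,\Delta$ and $\gamma$. It chooses query points in $X$ adaptively, possibly at random. At each query it receives the values and all derivatives of the constraints. Other computation is free.

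**Theorem 6.1.** For each $m\ge2$ there is $c>0$ with the following property. Let $G^2\le L\Delta$ and $0<\gamma\le cG^2/\sqrt{L\Delta}$. For every local algorithm, there is a problem with $m$ smooth inequality constraints on a polytope $X$ that satisfies Assumption 2.1 and has a $\gamma$-reliable weight, and on which the following holds with probability at least $2/3$. All of the first
$$c\,\frac{G\sqrt{L\Delta}}{\gamma^2}\quad(m=2),\qquad\qquad c\,\frac{L\Delta}{\gamma^2}\Big(\frac G\gamma\Big)^{m-3}\quad(m\ge3)$$
query points satisfy $\max_iv_i\ge\Delta/(2m)$.

The construction places a chain of hidden coordinates near each of many candidate weights. Only one chain leads to the feasible set, and it can be recognized only at its end. Chains that reveal one coordinate per query are a standard device; ours are adapted from Carmon, Duchi, Hinder and Sidford [5].

### 6.1. Hidden chains

Fix a smooth nondecreasing function $\alpha$ that is $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Put
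$$\psi(s)=2-e^{-s},\qquad\omega(s)=\int_0^s\alpha(t)\,dt\ \ge\ s-\tfrac12 .$$
Given integers $J,K\ge1$ and a number $B\ge1$, let
$$D=\lceil12BJ^2K^2\rceil,\qquad Z=\{z\in\mathbb R^D_+:\|z\|_1\le B\}.$$
The variable $z$ consists of blocks $z^{jk}\in Z$, for $1\le j\le J$ and $1\le k\le K$. Each block has a hidden index $\pi(j,k)\in\{1,\dots,D\}$. Write $s_{jk}$ for the coordinate of $z^{jk}$ with this index, and set $s_{j0}=1$. Define
$$H_j(z)=\sum_{k=1}^K\alpha(s_{j,k-1})\,\psi(s_{jk})\in[1,2K].$$
*Planting* the chain $j^*$ means adding $\omega(s_{j^*K})$ to $H_{j^*}$.

**Lemma 6.2.** With or without planting, $\|\nabla H_j\|\le C\sqrt K$ and $\|\nabla^2H_j\|\le C$ on $Z^{JK}$. If $j^*$ is planted and $s_{j^*K}\le B/2$, then $H_{j^*}$ increases at rate at least $1/8$ along some feasible unit direction that changes only one block of this chain.

*Proof.* In the variables $s_{jk}$, the gradient has $K$ bounded entries, and the Hessian is tridiagonal with bounded entries. This gives the two bounds.

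Every term of $H_{j^*}$ is nondecreasing in every variable. If $s_{j^*K}\ge\frac12$, take $k=K$ and use $\omega'=1$. Otherwise take the first $k$ with $s_{j^*k}<\frac12$, and use $\alpha(s_{j^*,k-1})=1$ and $\psi'\ge\frac12$. In both cases, $\partial H_{j^*}/\partial s_{j^*k}\ge\frac12$ and $s_{j^*k}\le B/2$. The feasible direction $Be_{\pi(j^*,k)}-z^{j^*k}$ has norm at most $2B$, and its hidden coordinate is at least $B/2$. ∎

**Lemma 6.3.** Suppose the constraints are fixed smooth functions of a further variable $u$ and of $H_1,\dots,H_J$. Suppose there are disjoint closed sets $U_1,\dots,U_J$ such that, without planting, the constraints do not depend on $H_j$ when $u\notin U_j$. Then for every local algorithm there are $\pi$ and $j^*$ such that, on the planted problem, with probability at least $2/3$, all of the first $JK/4$ queries satisfy $s_{j^*K}<\frac14$.

*Proof.* Choose $j^*$ and all indices $\pi(j,k)$ independently and uniformly. We run the algorithm against a simulated oracle with counters $k_j$, initially zero.

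At a query with $u\in U_j$ and $k_j<K$, the oracle increases $k_j$ by one and reveals $\pi(j,k_j)$. It answers every query using the unplanted formulas, with each $H_j$ truncated to its first $k_j$ terms, or replaced by $1$ if $k_j=0$.

Call a query *lucky* if, before the counters are updated, $s_{jk}\ge\frac14$ for some $j$ and some $k>k_j$. Given the simulated history, the unrevealed indices are uniform. Each block has at most $4B$ coordinates of size at least $\frac14$. The probability of a lucky query among the first $JK/4$ is therefore at most
$$\frac{JK}4\cdot JK\cdot\frac{4B}D\le\frac1{12}.$$

During these queries, at most $J/4$ counters reach $K$. The simulation is independent of $j^*$, so $k_{j^*}$ reaches $K$ with probability at most $\frac14$.

Outside these two events, every query has $s_{j^*K}<\frac14$, so the planted term vanishes near the query. The omitted terms of the one chain that can affect the answer also vanish there. The simulated and true runs then coincide. This happens with probability at least $2/3$, and averaging gives a suitable fixed pair $(\pi,j^*)$. ∎

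### 6.2. Proof of Theorem 6.1

Fix a smooth nonincreasing function $\beta$ that is $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $|\beta'|\le2$. Let $\Sigma_0=\{w\in\Sigma:\min_iw_i\ge1/(2m)\}$.

**Construction.** Let $0<r\le\frac12$ and $0<\eta\le r^2/2$; both are chosen below. Select $J\ge cr^{1-m}$ points $w^1,\dots,w^J\in\Sigma_0$ at mutual distances at least $10r$. Put
$$K=\Big\lfloor\frac{r^2}{2\eta}\Big\rfloor,\qquad B=1+\frac{2(2m+1)}\eta .$$
For $u\in[0,1]^m$, define
$$a_j=r^2+\eta H_j,\qquad E_j=a_j\,\beta\Big(\frac{\|u-w^j\|^2}{a_j}\Big),\qquad q_i=m+1+\|u-e_i\|^2-\sum_{j=1}^JE_j .$$

For an unplanted chain, $r^2\le a_j\le2r^2$. Hence $E_j$ vanishes outside the closed ball $U_j$ of radius $2r$ about $w^j$. These balls are disjoint, so Lemma 6.3 applies. We always have $q_i\le2m+1$, and $q_i\ge m$ wherever the planted term vanishes.

**Derivative bounds and scaling.** Use the variable $\zeta=\sqrt\eta\,z$. Lemma 6.2 gives $\|\nabla_\zeta a_j\|\le C\sqrt{\eta K}\le Cr$ and $\|\nabla^2_\zeta a_j\|\le C$. The function $E(a,y)=a\beta(\|y\|^2/a)$ satisfies
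$$|E_a|\le C,\quad\|E_y\|\le4\|y\|,\quad\|E_{yy}\|\le C,\quad\|E_{ay}\|\le Ca^{-1/2},\quad|E_{aa}|\le Ca^{-1}.$$
We have $a_j\ge r^2$, and at most two of the $E_j$ are nonzero near any point. There is therefore a constant $A\ge1$, depending only on $m$, with
$$\|\nabla_uq_i\|\le A,\qquad\|\nabla_\zeta q_i\|\le Ar,\qquad\|\nabla^2_{(u,\zeta)}q_i\|\le A .$$
Set
$$\kappa=\frac\Delta{2m+1},\qquad R=\frac{2A\Delta}G,\qquad S=\sqrt{\frac{A\Delta}L},\qquad\eta=\Big(\frac{16mS\gamma}\kappa\Big)^2 .$$

The variable of our problem is $x=(Ru,S\zeta)$, and $X$ is the corresponding image of $[0,1]^m\times Z^{JK}$. The constraints are $-\kappa q_i\ge0$, one per group. They are smooth near $X$ and can be extended to the whole space by a cutoff.

The violations are at most $\Delta$. Since $R\ge S$, the Hessians have norm at most $\kappa A/S^2\le L$. The gradients have norm at most $G/2+r\sqrt{AL\Delta}$. Thus Assumption 2.1 holds if
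$$\frac{A'\gamma}G\le r\le\frac G{2\sqrt{AL\Delta}}. \tag{6.1}$$
Here $A'\ge(2m+1)A$ depends only on $m$ and is large enough that the left inequality implies $r^2\ge2\eta$. Such a choice is possible because $\eta\le C\gamma^2/G^2$. The right inequality implies $r\le\frac12$. The interval (6.1) is nonempty under the hypothesis on $\gamma$.

**The weight $w^*=w^{j^*}$ is $\gamma$-reliable.** Let $x$ be infeasible, and write $a_*=a_{j^*}$.

*Case 1: $\|u-w^*\|^2\le a_*$.* Then $E_{j^*}=a_*$ and $\partial E_{j^*}/\partial a_*=1$. Some $q_i$ is positive, so $a_*<2m+1$, and hence $s_{j^*K}<B/2$.

Along the direction of Lemma 6.2, every $q_i$ decreases at rate at least $\sqrt\eta/(8S)$ per unit length in $x$. At least one constraint is violated, and its weight is at least $1/(2m)$. Therefore
$$\chi_{w^*}(x)\ge\frac{\kappa\sqrt\eta}{16mS}=\gamma .$$

*Case 2: $\|u-w^*\|^2>a_*$.* Then $\|u-w^*\|>r$ and $a_*<m$. So $q_i\ge m+1-a_*-2r^2>0$ for all $i$. Near $x$,
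$$c_{w^*}=\kappa\Big(\text{constant}+\|u-w^*\|^2-\sum_jE_j\Big).$$
Move $u$ toward $w^*$ at unit speed. The squared distance decreases at rate $2\|u-w^*\|$, and $E_{j^*}$ does not decrease. If $u\in U_j$ for some $j\ne j^*$, then $\|\nabla_uE_j\|\le8r$ while $\|u-w^*\|\ge8r$. Whether or not this occurs, the bracket decreases at rate at least $2r$. Hence
$$\chi_{w^*}(x)\ge\frac{2\kappa r}R=\frac{rG}{(2m+1)A}\ge\gamma .$$

**Counting queries.** By Lemma 6.3, for suitable $\pi$ and $j^*$, with probability at least $2/3$ the planted term vanishes at the first $JK/4$ queries. At these points $v_i\ge m\kappa\ge\Delta/(2m)$. Moreover,
$$\frac{JK}4\ge c\,\frac{L\Delta}{\gamma^2}\,r^{3-m}.$$
Choose $r$ at the left end of (6.1) when $m\ge3$, and at the right end when $m=2$. ∎

## 7. Other measures of constraint violation

Lemma 3.3 uses the linearity of $c_w$ in $w$. We now show that the complexity is different for other families of measures.

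Write $v=(v_1,\dots,v_m)$. A *monotone measure* is a function $\varphi:\mathbb R^m_+\to\mathbb R$ that is nondecreasing in each argument and $1$-Lipschitz for the $\ell_\infty$ norm. It is *$\gamma$-reliable* if
$$\limsup_{X\ni y\to x}\frac{\varphi(v(x))-\varphi(v(y))}{\|y-x\|}\ge\gamma\qquad\text{for all }x\in X\setminus\mathcal F .$$
For $\varphi(v)=w^Tv$, this is Definition 2.2. The *weighted $\ell_\infty$ measures* are $\varphi(v)=\max_i\lambda_iv_i$ with $\lambda\in(0,1]^m$.

The upper bound below counts cells in the space of violations. This idea is related to the hypervolume arguments for multiobjective methods in [8, 14] and to the multidimensional filter of [13].

**Theorem 7.1.** Under Assumption 2.1, let $0<\gamma\le G$, and let $\delta$ be as in Algorithm 4.1.

1. There is a deterministic algorithm that uses at most $C(L\Delta/\gamma^2)^m$ evaluations and finds $x\in X$ with $\max_iv_i(x)\le\delta$ whenever some monotone measure is $\gamma$-reliable.
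2. Let $\gamma\le cG$. For every local algorithm, there is a problem with $m$ smooth inequality constraints on a polytope that has a $\gamma$-reliable weighted $\ell_\infty$ measure, and on which, with probability at least $2/3$, all of the first $c(L\Delta/\gamma^2)^{m-1}$ queries satisfy $\max_iv_i\ge\Delta/(2m)$.

*Proof.* (1) A *target* is a vector $t\in(\delta\mathbb Z)^m\cap[\delta,2\Delta]^m$. It is *attained* if some evaluated point $x$ has $v(x)\le t$. Start by evaluating any point of $X$. Then, as long as there are an unattained target $t$, an evaluated point $x$ and a step $d\in X-x$ with
$$l_i(x;d)+\tfrac L2\|d\|^2\le t_i\qquad(i=1,\dots,m),$$
evaluate $x+d$. The new point attains $t$, so there are at most $1+(2\Delta/\delta)^m$ evaluations.

At termination, let $\varphi$ be $\gamma$-reliable, and let $x$ minimize $\varphi\circ v$ among the evaluated points. Put $Y=\{y\in X:\|y-x\|\le\gamma/(2L)\}$. For $y\in Y$, round the numbers $v_i(y)+L\|y-x\|^2$ up to positive multiples of $\delta$. The resulting target satisfies the displayed inequalities with $d=y-x$, so it is attained. Consequently,
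$$\varphi(v(x))\le\varphi(v(y))+L\|y-x\|^2+\delta\le\varphi(v(y))+\tfrac\gamma2\|y-x\|+\delta .$$

Ekeland's principle gives $y\in Y$ that minimizes $\varphi(v(\cdot))+\frac{3\gamma}4\|\cdot-y\|$ on $Y$ and satisfies $\varphi(v(y))+\frac{3\gamma}4\|y-x\|\le\varphi(v(x))$. It follows that $\|y-x\|\le4\delta/\gamma<\gamma/(2L)$. The ball constraint is inactive at $y$, so reliability forces $y\in\mathcal F$. Since $L\|y-x\|^2\le\delta$, the target $(\delta,\dots,\delta)$ is attained.

(2) Let $M=96m$ and $0<r\le\frac18$. Choose $J\ge cr^{1-m}$ points $w^j\in\Sigma_0$ at mutual distances at least $10Mr$. Use the chains of Section 6.1 with $K=1$ and $B=1+2/r$. For $u\in\Sigma_0$, put
$$a_j=rH_j,\qquad E_j=a_j\,\beta\Big(\frac{\|u-w^j\|^2}{M^2a_j^2}\Big),\qquad E=\sum_jE_j,\qquad q_i=u_i(1-E).$$
An unplanted $E_j$ is at most $2r$ and vanishes outside the closed ball of radius $3Mr$ about $w^j$. So Lemma 6.3 applies.

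Each $E_j$ is positively homogeneous of degree one in $(a_j,u-w^j)$, and $r\le a_j\le C$. In the variables $(u,rz)$, the gradient of $a_j$ is bounded by $C$ and its Hessian by $C/r$. Hence $\|\nabla q_i\|\le A$ and $\|\nabla^2q_i\|\le A/r$ in these variables, with $A$ depending only on $m$. Set
$$R=\frac\Delta{16m\gamma},\qquad r=\frac{A\Delta}{LR^2},\qquad x=R\,(u,rz),$$
and take the constraints $-\Delta q_i\ge0$. For $\gamma\le cG$, we have $r\le\frac18$, and Assumption 2.1 holds.

Let $w^*=w^{j^*}$, $a_*=a_{j^*}$ and $\varphi(v)=\max_iv_i/(2mw_i^*)$. A point is infeasible exactly when $E<1$. At such a point,
$$\varphi(v(x))=\Delta(1-E)\,\varphi(u),\qquad\frac1{2m}\le\varphi(u)\le1 .$$

If $\|u-w^*\|\le Ma_*$, then $E_{j^*}=a_*<1$, so $s_{j^*1}<B/2$. Lemma 6.2 gives a rate of decrease of at least $\Delta/(16mR)=\gamma$.

Otherwise $a_*<1/M$, because $\Sigma_0$ has diameter less than one. Hence $E\le\frac12$. Move $u$ toward $w^*$ at unit speed. We have
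$$\max_i\frac{u_i-w_i^*}{w_i^*}\ge\sum_i\max\{0,u_i-w_i^*\}\ge\tfrac12\|u-w^*\| .$$
By convexity, $\varphi(u)$ decreases at rate at least $1/(4m)$. The term $E_{j^*}$ does not decrease. At most one other $E_j$ changes, and it does so at rate at most $6/M$. Thus $(1-E)\varphi(u)$ decreases at rate at least $1/(8m)-6/M=1/(16m)$. In the variable $x$, the function $\varphi\circ v$ again decreases at rate at least $\gamma$.

So $\varphi$ is $\gamma$-reliable. By Lemma 6.3, for suitable $\pi$ and $j^*$, with probability at least $2/3$ the first $J/4$ queries have $E\le2r$. At these points $\max_iv_i\ge\Delta/(2m)$. Finally, $J\ge c(L\Delta/\gamma^2)^{m-1}$. ∎

## 8. Conclusion

Under Assumption 2.1, an exact penalty SQP method can avoid false infeasibility whenever some weighting of its $m$ constraint groups is reliable, without knowing that weighting. It suffices to let the weights perform a random walk and to continue from the current point. Among dimension-free bounds, the resulting order in $\gamma$ is optimal for $m\ne3$ and optimal up to one logarithm for $m=3$. Unknown scaling thus costs almost nothing in order for two or three groups, while an exponent growing with the number of groups is unavoidable. For $m\ge3$, unknown $\ell_\infty$ weights are provably more expensive than unknown $\ell_1$ weights.

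We have not settled whether the logarithm for $m=3$ or the additional logarithm for the certificate is necessary. The exact exponent for general monotone measures also remains open. The method has not been tested numerically.
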